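\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pU}{p_{\mathrm{U}}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\begin{document}
\title{Federated Learning with Unreliable Clients:\\
A Short Convergence Proof Without Restarts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated learning (FL), the server may receive models that have been rescaled or corrupted by noise. Ma \emph{et al.} bounded the final loss of such a system by restarting centralized gradient descent in every round and following the reciprocal of the optimality gap across the restarts. In this paper, we give a simpler proof that uses neither restarts nor reciprocals. Because a gradient step does not expand distances, the whole FL run stays near a single centralized run, and the bound follows from the summability of the optimality gaps along that run. We obtain the stated constants for the aggregation rule analyzed in the original proof, with the noise variance read as total noise power. The same argument gives a sharper bound that has no pole. It also covers clients whose behavior is sampled at random, for which we show that the stated noise term needs a correction.
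\end{abstract}

\section{Introduction}
Federated learning (FL) trains a shared model on data that remain with the clients~\cite{McMahan}. Each client takes several gradient steps on its own loss, and a server averages the results. Since the server cannot inspect the local computation, a faulty or hostile client is free to send a distorted model. It is therefore useful to know how much such distortions can increase the final loss.

The work in~\cite{Wang} bounded the loss of FL with reliable clients and heterogeneous data. The work in~\cite{Ma} extended this bound to \textbf{unreliable clients}, which scale their models and add noise to them. Its main result, \cite[Theorem~1]{Ma}, is our subject. The proof there starts a new centralized trajectory after each aggregation. From~\cite[Appendices B and C]{Wang}, it imports a two-stage estimate of the drift from that trajectory, together with a chain of lemmas on the growth of the reciprocal of the optimality gap. It then estimates the jump of this reciprocal at every restart and at the final iterate. We are not aware of another proof.

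Our starting point is that the restarts are unnecessary. Gradient steps on a smooth convex loss are nonexpansive, so an error made in one round is never amplified later. One centralized trajectory thus serves for the entire run. The resulting estimate is linear in the loss, which also makes it easy to take expectations.

This paper makes the following contributions.
\begin{itemize}
\item We give a short proof of \cite[Theorem~1]{Ma}. It invokes no result of~\cite{Ma} or~\cite{Wang}, and its only outside ingredient is a textbook inequality for smooth convex functions.
\item We show that the hypotheses of the theorem limit the length of training. This yields a sharper bound, which stays finite when the original denominator tends to zero.
\item We examine the possible readings of the adversary model, and show by example that the conventions we adopt for the noise cannot be dropped.
\end{itemize}

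Sections~\ref{sec:prelim} and~\ref{sec:model} describe FL and the unreliable clients. Section~\ref{sec:conv} states and discusses the bound. Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:concl} concludes. The main proof is in Appendix~\ref{app:main}, and Table~\ref{tab} collects the notation.

\begin{table}[ht]
\centering
\caption{Notation}\label{tab}
\begin{tabular}{|c|l|}
\hline
Symbol & Meaning\\ \hline
$M$, $\tau$, $K$ & Numbers of clients, local steps per round, and rounds\\ \hline
$T=K\tau$, $\eta$ & Total number of steps, and step size\\ \hline
$\bw_i^{(t)}$, $\bw^{(t)}$ & Uncorrupted result of step $t$ at client $i$, and its average over $i$\\ \hline
$\bx_i^{(t)}$, $\bar{\bw}^{(t)}$ & Model from which client $i$ continues, and its average over $i$\\ \hline
$G_i$, $G$ & Local and centralized gradient steps\\ \hline
$\pU$, $\alpha$ & Probability of unreliable behavior, and scaling factor\\ \hline
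$\sigma^2$, $s^2$ & Noise power at one client, and after aggregation\\ \hline
\end{tabular}
\end{table}

\section{Preliminaries for Federated Learning}\label{sec:prelim}
This section fixes the learning task. As in the analysis of~\cite{Ma}, there are $M$ clients with equal weights. Client $i$ has a loss $F_i:\mathbb{R}^d\to\mathbb{R}$, and the global loss $F=\frac1M\sum_iF_i$ has a minimizer $\bw^*$. All norms are Euclidean. We write
\[
G_i(\bw)\triangleq\bw-\eta\nabla F_i(\bw),\qquad
G(\bw)\triangleq\bw-\eta\nabla F(\bw),\qquad
f(\bw)\triangleq F(\bw)-F(\bw^*).
\]
All clients start from a fixed model, $\bx_i^{(0)}=\bw^{(0)}$, and compute $\bw_i^{(t+1)}=G_i(\bx_i^{(t)})$. If $t\ge1$ is not a multiple of $\tau$, then $\bx_i^{(t)}=\bw_i^{(t)}$. Otherwise, every $\bx_i^{(t)}$ equals the model broadcast by the server. The corresponding averages are
\[
\bw^{(t)}\triangleq\frac1M\sum_i\bw_i^{(t)},\qquad
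\bar{\bw}^{(t)}\triangleq\frac1M\sum_i\bx_i^{(t)}.
\]
In particular, $\bar{\bw}^{(k\tau)}$ is the $k$-th broadcast model. Heterogeneity of the data is measured as in~\cite{Wang,Ma}.

\begin{definition}
Let $\delta_i$ satisfy $\|\nabla F_i(\bw)-\nabla F(\bw)\|\le\delta_i$ for every $\bw$. The gradient divergence is $\delta\triangleq\frac1M\sum_i\delta_i$.
\end{definition}

\section{System Models}\label{sec:model}
\subsection{Adversary Model}
An unreliable client sends $\alpha\bw_i^{(k\tau)}+\bn_i$ in place of $\bw_i^{(k\tau)}$, where $\alpha\in[-1,1]$. The noise is described in~\cite{Ma} as $N(0,\sigma^2)$, with no reference to the dimension. We take $\sigma^2$ to be its total power, and use only
\[
\E\bn_i=\boldsymbol{0},\qquad \E\|\bn_i\|^2=\sigma^2.
\]

\subsection{Aggregation Model}
At time $t=k\tau$, $k\ge1$, the server broadcasts
\begin{equation}\label{eq:agg}
\bar{\bw}^{(t)}
=\frac1M\sum_i\Big[(1-b_i)\bw_i^{(t)}+b_i\big(\alpha\bw_i^{(t)}+\bn_i\big)\Big]
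=\bw^{(t)}-\frac{1-\alpha}{M}\sum_ib_i\bw_i^{(t)}+\bxi^{(t)},
\end{equation}
where $\bxi^{(t)}\triangleq\frac1M\sum_ib_i\bn_i$. At all other times we put $\bxi^{(t)}=\boldsymbol{0}$. The weights $b_i\in[0,1]$ have mean $\pU$. All weights and noises are mutually independent and drawn afresh in each round. Thus $\bxi^{(k\tau)}$ is centered and independent of the past, and we set $s\triangleq(\E\|\bxi^{(k\tau)}\|^2)^{1/2}$. Two rules occur in~\cite{Ma}.
\begin{itemize}
\item \emph{Mean rule:} $b_i=\pU$, so that $s=\pU\sigma/\sqrt M$. The proof in~\cite[Appendix~A]{Ma} adopts this rule in its first equation and works with it throughout.
\item \emph{Sampled rule:} $b_i$ is a Bernoulli variable, so that $s=\sqrt{\pU}\,\sigma/\sqrt M$. This is the rule described in~\cite[Section~III]{Ma}.\footnote{The two probabilities are interchanged in \cite[Eq.~(6)]{Ma}. We follow the text and the theorem of that paper, where $\pU$ is the probability of unreliable behavior.}
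\end{itemize}
Our proof treats both rules at once.

\section{Convergence Analysis}\label{sec:conv}
We work under the six conditions of~\cite{Ma}, except that conditions 2) and 6) are required only in expectation.

\begin{assumption}\label{as}
There are constants $\Theta,\rho,\beta,\varepsilon>0$ such that, for each client $i$:
\begin{enumerate}
\item $F_i$ is convex;
\item $\E\|\bw_i^{(k\tau)}\|\le\Theta$ for $1\le k\le K$;
\item $F_i$ is $\rho$-Lipschitz;
\item $\nabla F_i$ is $\beta$-Lipschitz;
\item $0<\eta\le1/\beta$;
\item $\E f(\bar{\bw}^{(t)})\ge\varepsilon$ for all integers $0\le t<T$.
\end{enumerate}
\end{assumption}

\subsection{The Convergence Bound}
Following~\cite{Ma}, let
\[
\phi(\tau)\triangleq\frac{\delta}{\beta}\big((1+\eta\beta)^\tau-1\big)-\eta\delta\tau,
\qquad
\omega\triangleq\min_{0\le k\le K}\frac{1}{\|\bw^{(k\tau)}-\bw^*\|^2}.
\]

\begin{theorem}\label{thm}
Under Assumption~\ref{as} and the mean rule,
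\begin{equation}\label{eq:main}
\E\big\{F(\bar{\bw}^{(T)})\big\}-F(\bw^*)\le
\frac{1}{T\left(\omega\eta\left(1-\frac{\beta\eta}{2}\right)
-\dfrac{\rho\left(\phi(\tau)+\frac{\pU}{M}\left[(1-\alpha)M\Theta+\frac{2\sqrt M\sigma}{\pi}\right]\right)}{\tau\varepsilon^2}\right)}
\end{equation}
whenever the denominator is positive. Under the sampled rule, the same holds with the product $\pU\sigma$ replaced by $\sqrt{\pU}\,\sigma$.
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:main}.
\end{IEEEproof}

Inequality~\eqref{eq:main} is the bound of~\cite[Theorem~1]{Ma}, whose proof also assumes a positive denominator. We use only $\omega\le\|\bw^{(0)}-\bw^*\|^{-2}$. Hence it does not matter that $\omega$ may be random, or whether it is formed from the uncorrupted or the broadcast models.

One may also read condition 2) of~\cite{Ma} literally, as an almost sure bound on all models, including the broadcast ones. Gaussian noise then forces $\pU\sigma=0$, and so $s=0$. On that reading, \textbf{Theorem~\ref{thm}} gives~\eqref{eq:main} unchanged under both rules and for any normalization of the noise.

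\subsection{Discussions on the Convergence Bound}
The proof gives more than~\eqref{eq:main}. To state its consequences, define
\begin{equation}\label{eq:const}
Q\triangleq\frac{\|\bw^{(0)}-\bw^*\|^2}{\eta},\qquad
A\triangleq\phi(\tau)+\pU(1-\alpha)\Theta,\qquad
\Delta\triangleq A+\frac{2s}{\pi},\qquad
z\triangleq\frac{\rho\Delta Q}{\tau\varepsilon^2}.
\end{equation}
Under either rule, the denominator in \textbf{Theorem~\ref{thm}} equals $T\big(\omega\eta(1-\beta\eta/2)-z/Q\big)$.

\begin{proposition}\label{prop:add}
Under conditions 1)--5) alone, $\E f(\bar{\bw}^{(T)})\le\frac{Q}{2T}+\rho\big(KA+\sqrt K\,s\big)$.
\end{proposition}
\begin{IEEEproof}
Take $t=T$ in~\eqref{eq:track} and apply~\eqref{eq:gd}.
\end{IEEEproof}

\begin{proposition}\label{prop:pole}
If Assumption~\ref{as} holds and $z<1$, then $T<Q/\varepsilon$ and $\E f(\bar{\bw}^{(T)})\le\big(\frac12+2z\big)\frac QT$.
\end{proposition}
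\begin{IEEEproof}
Both inequalities are obtained in Step~3 of Appendix~\ref{app:main}.
\end{IEEEproof}

A positive denominator implies $z<1$. Therefore, whenever \textbf{Theorem~\ref{thm}} applies, the expected gap is below $5Q/(2T)$, however large the right side of~\eqref{eq:main} may be. The last proposition explains our conventions for the noise.

\begin{proposition}\label{prop:ex}
Under Assumption~\ref{as}, the unchanged inequality~\eqref{eq:main} can fail, with a positive denominator, in each of the following cases: (a) the mean rule is used, but $\sigma^2$ is the variance of each coordinate of the noise; (b) the sampled rule is used, even with $d=1$.
\end{proposition}
\begin{IEEEproof}
The examples are given in Appendix~\ref{app:ex}.
\end{IEEEproof}

\section{Related Works}\label{sec:related}
\subsection{Convergence Bounds for Federated Learning}
The closest works are~\cite{Ma}, to which the theorem is due, and~\cite{Wang}, whose Lemma~2 is its counterpart for reliable clients. The work in~\cite{Lin} applied the same restarted trajectories to FL with communication delay. The function $\phi$ and the scalar recursion behind it come from~\cite{Wang}. We derive that recursion for the spread of the clients around their own average, so that no restarted trajectory enters. Following this virtual average is a standard device in the analysis of local methods; see, e.g.,~\cite{Stich}.

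\subsection{Perturbed Gradient Methods}
Adding up perturbations along nonexpansive gradient steps is also a known idea. It underlies the stability analysis in~\cite{Hardt}, which has been carried over to FL in~\cite{Sun} and to robust distributed learning in~\cite{Boudou}. The work in~\cite{Ahn} bounded the deviation between runs of gradient descent under stochastic and non-stochastic gradient errors, and our Step~2 is an argument of that kind. What we add is the observation that such a comparison implies the reciprocal bound~\eqref{eq:main}, by way of the limit on $T$ in Step~3.

\section{Conclusion}\label{sec:concl}
We have proved the convergence bound of~\cite{Ma} by comparing FL with one run of centralized gradient descent. The comparison replaces the restarted trajectories, the recursion for the reciprocal gap, and the estimates at the boundaries between rounds. It also removes the pole from the bound and supplies a valid noise term for randomly sampled behavior.

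\appendices
\section{Proof of Theorem~\ref{thm}}\label{app:main}
We first recall the textbook properties of a gradient step. A convex function $H$ with $\beta$-Lipschitz gradient satisfies
\begin{equation}\label{eq:text}
H(\by)\ge H(\bx)+\langle\nabla H(\bx),\by-\bx\rangle+\frac\eta2\|\nabla H(\by)-\nabla H(\bx)\|^2
\end{equation}
for all $\bx,\by$ and $0<\eta\le1/\beta$~\cite[Theorem~2.1.5]{Nesterov}. Adding~\eqref{eq:text} to its copy with $\bx$ and $\by$ exchanged gives $\langle\nabla H(\by)-\nabla H(\bx),\by-\bx\rangle\ge\eta\|\nabla H(\by)-\nabla H(\bx)\|^2$. Expanding the square then shows that $G_i$ and $G$ are nonexpansive, i.e., $1$-Lipschitz. For $H=F$, the choices $\bx=G(\by)$ and $\by=\bw^*$ give, respectively,
\[
f(G(\by))\le f(\by),\qquad
2\eta f(\bx)\le\|\bx-\bw^*\|^2-\|G(\bx)-\bw^*\|^2.
\]
The second inequality telescopes along the centralized run $\bv^{(t)}\triangleq G^t(\bw^{(0)})$. Together with the first, it yields
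\begin{equation}\label{eq:gd}
\sum_{t\ge0}f(\bv^{(t)})\le\frac Q2,\qquad f(\bv^{(T)})\le\frac{Q}{2T}.
\end{equation}

\medskip
\noindent\emph{Step 1: The average performs gradient descent with errors.}
Define $\be^{(t)}$ by
\[
\bar{\bw}^{(t+1)}=G(\bar{\bw}^{(t)})+\be^{(t)}+\bxi^{(t+1)},
\]
and let $D_t\triangleq\frac1M\sum_i\|\bx_i^{(t)}-\bar{\bw}^{(t)}\|$. By condition 4),
\begin{equation}\label{eq:drift}
\|\bw^{(t+1)}-G(\bar{\bw}^{(t)})\|
=\frac\eta M\Big\|\sum_i\big(\nabla F_i(\bx_i^{(t)})-\nabla F_i(\bar{\bw}^{(t)})\big)\Big\|
\le\eta\beta D_t.
\end{equation}
We have $D_t=0$ at multiples of $\tau$. Inside a round, pass from $G_i(\bx_i^{(t)})$ to $\bw^{(t+1)}$ through the points $G_i(\bar{\bw}^{(t)})$ and $G(\bar{\bw}^{(t)})$. Averaging the three distances over $i$ gives
\[
D_{t+1}\le D_t+\eta\delta+\eta\beta D_t.
\]
Hence $\beta D_t+\delta\le\delta(1+\eta\beta)^j$, where $j=t\bmod\tau$. By~\eqref{eq:agg}, \eqref{eq:drift} and condition 2),
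\[
\E\|\be^{(t)}\|\le\eta\delta\big((1+\eta\beta)^j-1\big)+\pU(1-\alpha)\Theta\,\mathbf{1}_{\{j=\tau-1\}}.
\]
These bounds are nondecreasing in $j$, and their sum over $0\le j<\tau$ is $A$. Therefore $\sum_{m<t}\E\|\be^{(m)}\|\le At/\tau$ for every $t\le T$.

\medskip
\noindent\emph{Step 2: The errors are not amplified.}
Let $\bu^{(0)}=\bw^{(0)}$ and $\bu^{(t+1)}=G(\bu^{(t)})+\bxi^{(t+1)}$. The map $G$ is nonexpansive, and $\bxi^{(t+1)}$ is centered and independent of $\bu^{(t)}$. Thus
\begin{align*}
\|\bar{\bw}^{(t+1)}-\bu^{(t+1)}\|&\le\|\bar{\bw}^{(t)}-\bu^{(t)}\|+\|\be^{(t)}\|,\\
\E\|\bu^{(t+1)}-\bv^{(t+1)}\|^2&\le\E\|\bu^{(t)}-\bv^{(t)}\|^2+\E\|\bxi^{(t+1)}\|^2.
\end{align*}
Summing each line, we get $\E\|\bar{\bw}^{(t)}-\bv^{(t)}\|\le At/\tau+s\sqrt{\lfloor t/\tau\rfloor}$. Condition 3) now gives
\begin{equation}\label{eq:track}
\E f(\bar{\bw}^{(t)})\le f(\bv^{(t)})+\rho\Big(\frac{At}{\tau}+s\sqrt{\lfloor t/\tau\rfloor}\Big),\qquad 0\le t\le T.
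\end{equation}

\medskip
\noindent\emph{Step 3: The gap cannot stay above $\varepsilon$ for long.}
Condition 6) at $t=0$ implies $Q>0$. Since $\omega\eta\le1/Q$, the denominator in the theorem is at most $T(1-z)/Q$. So $z<1$, and it suffices to prove $\E f(\bar{\bw}^{(T)})\le Q/(T(1-z))$.

To sum the noise term, we use
\begin{equation}\label{eq:int}
\int_0^r\sqrt{\lfloor\theta\rfloor}\,d\theta\le\frac{r^2}{\pi},\qquad r\ge0.
\end{equation}
Indeed, the integral vanishes for $r\le1$. For $r>1$, it is at most $\frac23(r^{3/2}-1)$. The ratio of this to $r^2$ is largest when $r^{3/2}=4$, where it equals $32^{-1/3}<1/\pi$.

Suppose that $L\triangleq Q/\varepsilon\le T$. Put $t=\lfloor\theta\rfloor$ in~\eqref{eq:track} and integrate over $0\le\theta<L$. By condition 6), \eqref{eq:gd} and~\eqref{eq:int},
\[
Q=\varepsilon L\le\frac Q2+\frac{\rho L^2}{2\tau}\Big(A+\frac{2s}{\pi}\Big)=\frac{1+z}{2}\,Q<Q,
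\]
which is impossible. Hence $\varepsilon T<Q$, and so $\rho K\Delta=z\varepsilon^2T/Q\le zQ/T$. Finally, take $t=T$ in~\eqref{eq:track}. Since $KA+s\sqrt K\le2K\Delta$,
\[
\E f(\bar{\bw}^{(T)})\le\frac{Q}{2T}+2\rho K\Delta\le\Big(\frac12+2z\Big)\frac QT\le\frac{Q}{T(1-z)},
\]
where the last inequality holds because $\frac12(1-z)\le\frac12$ and $2z(1-z)\le\frac12$. The theorem follows. $\hfill\square$

\begin{remark}
The proof in~\cite{Ma} applies condition 6) to the restarted vectors $G^j(\bar{\bw}^{(k\tau)})$ rather than to the averages $\bar{\bw}^{(k\tau+j)}$. Our proof accepts that version as well. For $0\le j<\tau$, nonexpansiveness gives $\|G^j(\bar{\bw}^{(k\tau)})-\bv^{(k\tau+j)}\|\le\|\bar{\bw}^{(k\tau)}-\bv^{(k\tau)}\|$. So these vectors also obey~\eqref{eq:track} with $t=k\tau+j$, and Step~3 is unchanged.
\end{remark}

\begin{remark}
The sequence $\bu^{(t)}$ and inequality~\eqref{eq:int} are needed in the proof only to reach the constant $2/\pi$. With $s$ in place of $2s/\pi$, one can absorb $\bxi^{(t+1)}$ into $\be^{(t)}$ and omit both. In~\cite{Ma}, the constant comes from the estimate $\E\|\sum_i\bn_i\|\le2\sqrt M\sigma/\pi$. That estimate fails for scalar Gaussian noise, where the expectation is $\sqrt{2M/\pi}\,\sigma$. The argument above shows that the stated constant is nevertheless valid in the theorem.
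\end{remark}

\section{Proof of Proposition~\ref{prop:ex}}\label{app:ex}
Let every $F_i(\bw)$ equal $\|\bw\|^2/2$ for $\|\bw\|\le1$ and $\|\bw\|-1/2$ otherwise. Then $\rho=\beta=1$, $\delta=0$ and $\bw^*=\boldsymbol{0}$. Take Gaussian noise and
\[
\eta=\alpha=\tau=T=1,\qquad\|\bw^{(0)}\|=\Theta=2,\qquad\varepsilon=\frac12,\qquad\frac{\pU\sigma}{\sqrt M}=\frac{\pi}{128}.
\]
Each client computes $\bw^{(1)}=\bw^{(0)}/2$, and $\bar{\bw}^{(1)}=\bw^{(1)}+\bxi^{(1)}$. Assumption~\ref{as} holds, and by Jensen's inequality condition 6) holds even at $t=T$. Since $\omega=1/4$, the right side of~\eqref{eq:main} is $(1/8-1/16)^{-1}=16$. As $F(\bw)\ge\|\bw\|-1/2$ everywhere, the left side is at least $\E\|\bxi^{(1)}\|-3/2$. It remains to make $\E\|\bxi^{(1)}\|$ large.

In case (a), $\bxi^{(1)}\sim N(\boldsymbol{0},(\pi/128)^2I_d)$, so $\E\|\bxi^{(1)}\|\to\infty$ as $d\to\infty$.

In case (b), let $d=1$ and $\pU=1/M$, so that $\sigma=\pi M^{3/2}/128$. At least one client is unreliable with probability $1-(1-1/M)^M>1/2$. Given any such choice of the weights, $\bxi^{(1)}$ is a centered Gaussian variable with standard deviation at least $\sigma/M$. Hence
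\[
\E\|\bxi^{(1)}\|\ge\frac12\sqrt{\frac2\pi}\,\frac{\pi\sqrt M}{128}\to\infty\qquad\text{as }M\to\infty.
\]
In both cases~\eqref{eq:main} eventually fails. $\hfill\square$

\begin{thebibliography}{10}
\bibitem{McMahan} H.~B. McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.
\bibitem{Wang} S.~Wang, T.~Tuor, T.~Salonidis, K.~K. Leung, C.~Makaya, T.~He, and K.~Chan, ``Adaptive federated learning in resource constrained edge computing systems,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~37, no.~6, 2019. Version with appendices: arXiv:1804.05271.
\bibitem{Ma} C.~Ma, J.~Li, M.~Ding, K.~Wei, W.~Chen, and H.~V. Poor, ``Federated learning with unreliable clients: Performance analysis and mechanism design,'' arXiv:2105.06256, 2021.
\bibitem{Lin} F.~P.-C. Lin, C.~G. Brinton, and N.~Michelusi, ``Federated learning with communication delay in edge networks,'' arXiv:2008.09323, 2020.
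\bibitem{Stich} S.~U. Stich, ``Local SGD converges fast and communicates little,'' in \emph{Proc. ICLR}, 2019.
\bibitem{Hardt} M.~Hardt, B.~Recht, and Y.~Singer, ``Train faster, generalize better: Stability of stochastic gradient descent,'' in \emph{Proc. ICML}, 2016, pp.~1225--1234.
\bibitem{Sun} Z.~Sun, X.~Niu, and E.~Wei, ``Understanding generalization of federated learning via stability: Heterogeneity matters,'' arXiv:2306.03824, 2023.
\bibitem{Boudou} T.~Boudou, B.~Le Bars, N.~Gupta, and A.~Bellet, ``Tight stability bounds for robust distributed learning: Byzantine failures hurt generalization more than data poisoning,'' arXiv:2506.18020, 2025.
\bibitem{Ahn} K.~Ahn, P.~Jain, Z.~Ji, S.~Kale, P.~Netrapalli, and G.~I. Shamir, ``Reproducibility in optimization: Theoretical framework and limits,'' arXiv:2202.04598, 2022.
\bibitem{Nesterov} Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.
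\end{thebibliography}
\end{document}
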